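# Global games with Poisson observations: Threshold structure and multiplicity of equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global games with Poisson observations are known to have threshold equilibria. We determine their equilibrium sets, allowing asymmetric, randomized and non-monotone policies. Payoffs are smooth, increasing in the number of active agents, decreasing in the state, and negative in high states. Under the uniform prior, for every number of agents $N$ and every signal rate $\lambda$, each equilibrium is a common threshold policy that randomizes at no more than one count. For the linear payoff of Vasconcelos (2021) we list these equilibria in closed form. There are $\sqrt{\lambda(N-1)/(2\pi)}+O(1)$ pure ones, which disproves the conjecture that the equilibrium becomes unique in large populations. Under every proper nondegenerate prior, some payoff has an equilibrium that is not a threshold policy. For a fixed smooth prior and a payoff with both dominance regions, however, the threshold structure returns when $\lambda$ is large. The equilibrium thresholds then fill an interval of length of order $\sqrt\lambda$, whose endpoints we compute up to a bounded error.

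## I. Introduction

In a global game, agents who gain from acting together must decide on the basis of private, noisy measurements of a common state [1]. The appeal of the framework is that small continuous noise often leaves a single equilibrium [2], [3]. In bacterial quorum sensing the measurements are molecule counts, which suggests a Poisson channel [4]. The signals are then discrete, and the usual uniqueness arguments do not apply.

Vasconcelos [5] introduced the Poisson global game with a linear payoff. That paper gives sufficient conditions for a Bayesian Nash equilibrium (BNE) in pure threshold policies under a binary prior and under a uniform prior. In the uniform case the condition is $\lambda>2/(N-1)$. Its simulations found several equilibria, and it conjectured that the threshold equilibrium becomes unique as $N$ grows. Vasconcelos and Touri [6] extended the existence theorem to Gamma priors and power-law costs, keeping a linear benefit. They also gave numerical evidence that the mean-field potential is unimodal in the common threshold.

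If the two constant policies are counted as thresholds, existence also follows from the general theorem of Van Zandt and Vives [7] on greatest and least equilibria. That theorem does not say what lies between the two. Symmetric games with strategic complementarity can have asymmetric equilibria [8], and coordination games can have non-monotone ones [9].

Our goal is to pass from existence to a description of the equilibrium set. Under the standing assumptions of Section II, which allow nonlinear benefits, we prove the following.

- **Uniform prior.** For all $N$ and $\lambda$, every BNE is a common threshold policy, possibly randomized at one count (Theorem 1). For the payoff of [5] we list every BNE. The exact condition for a nonnegative threshold is $\lambda\ge 2/(N-1)$, and the conjecture is false (Theorem 2).
- **Proper priors.** No proper nondegenerate prior has the threshold property for all payoffs (Proposition 2).
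- **Smooth priors and large $\lambda$.** If activation is dominant in low states, every BNE is again a common, possibly randomized, threshold policy. The pure thresholds form an interval that we locate up to $O(1)$ (Theorem 3). This covers the model of [6] with increasing costs, whose potential we prove to be unimodal for large $\lambda$ (Corollary 1).

The main tool is an inequality obtained by shifting part of an equilibrium policy by one count. Translating policies is a standard device in global games with additive noise [3], and the integration by parts that follows is in the spirit of Pohozaev's identity. We also use the observation of Morris and Shin [2] that an agent at the threshold has a uniform belief about the activation rate of the others. The leading term of our thresholds is their Laplacian threshold. The new information is the exact structure of the equilibrium set and its size.

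## II. System Model

There are $N\ge2$ agents. Agent $i$ either activates ($a_i=1$) or does not ($a_i=0$), and receives
$$\mathcal U_i(a_i,a_{-i},\theta)=a_i\,g\Big(\sum_{j\ne i}a_j,\theta\Big),$$
where $\theta>0$ is the fundamental. Call a function on $[0,\infty)$ *tame* if it is $C^2$ and it and its first two derivatives are polynomially bounded. We assume throughout that:

- each $g(m,\cdot)$ is tame, and $\partial_\theta g(m,\theta)<0$ for $\theta>0$;
- $g(m,\theta)$ is strictly increasing in $m$ for every $\theta\ge0$;
- $g(N-1,\theta)<0$ for large $\theta$.

The payoff of [5] is $g=m-\theta$. The increasing-cost payoffs of [6] are $g=b(m+1)/N-\theta^d$, with $b>0$ and $d$ a positive integer.

The prior $\mu$ is a measure on $(0,\infty)$ whose support has at least two points, with $\mu((0,t])$ polynomially bounded in $t$. It may be improper. We call it *regular* if it has a density $f(\theta)=\theta^rf_0(\theta)$, where $r\in\mathbb Z_+$ and $f_0$ is tame and positive on $[0,\infty)$. The uniform prior $f\equiv1$ is regular, as are the Gamma priors with integer shape used in [6].

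Given $\Theta=\theta$, the signals $Y_1,\dots,Y_N$ are independent with law
$$P_\theta(k)=e^{-\lambda\theta}\frac{(\lambda\theta)^k}{k!},\qquad k\in\mathbb Z_+.$$
Let $F_\tau(\theta)=\sum_{k=0}^{\tau}P_\theta(k)$, with $F_{-1}=0$ and $P_\theta(-1)=0$. Then
$$\partial_\theta P_\theta(k)=\lambda\big(P_\theta(k-1)-P_\theta(k)\big),\qquad F_\tau'(\theta)=-\lambda P_\theta(\tau).\tag{1}$$
Write $q_k=\int P_\theta(k)\,d\mu$, and denote posterior expectations by
$$\mathbf E_k[H]=q_k^{-1}\int H(\theta)P_\theta(k)\,d\mu(\theta).$$

A policy $\gamma_i:\mathbb Z_+\to[0,1]$ gives the probability of activating at each count, and agents randomize independently. In state $\theta$, the action $A_i$ equals one with probability $p_i(\theta)=\sum_k\gamma_i(k)P_\theta(k)$. The gain from activating at count $k$ is
$$D_i(k)=\mathbf E_k[H_i],\qquad H_i(\theta)=\mathbf E\Big[g\Big(\sum_{j\ne i}A_j,\theta\Big)\Bigm|\Theta=\theta\Big].$$

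**Definition 1 (Equilibrium).** A profile is a BNE if, for all $i$ and $k$, $\gamma_i(k)=1$ whenever $D_i(k)>0$, and $\gamma_i(k)=0$ whenever $D_i(k)<0$. We call a policy a BNE if the profile in which all agents use it is one.

**Definition 2 (Threshold policy).** For an integer $\tau\ge-1$ and $s\in[0,1)$, let
$$T_{\tau,s}(k)=\mathbf 1(k\le\tau)+s\,\mathbf 1(k=\tau+1).$$
The pure threshold policies are $T_\tau=T_{\tau,0}$. The policy $T_{-1}$ never activates.

When all agents use the same policy we drop the index $i$. Then $H(\theta)=G(p(\theta),\theta)$, where
$$G(v,\theta)=\sum_{m=0}^{N-1}\binom{N-1}{m}v^m(1-v)^{N-1-m}g(m,\theta).$$
For $v\in[0,1]$, the partial derivatives satisfy $G_v>0$ for $\theta\geq 0$ and $G_\theta<0$ for $\theta>0$.

## III. Best response to arbitrary strategies

### A. Symmetry

We start with the standard consequence of the monotone likelihood ratio of the Poisson family.

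**Lemma 1.** *Let $H$ be strictly decreasing and polynomially bounded. Then $\mathbf E_k[H]$ is strictly decreasing in $k$. If $\mu$ has unbounded support and $H(t)<0$ for some $t>0$, then $\mathbf E_k[H]<0$ for large $k$.*

*Proof.* Since $P_\theta(k+1)=\lambda\theta P_\theta(k)/(k+1)$, the quantity $q_kq_{k+1}(\mathbf E_k[H]-\mathbf E_{k+1}[H])$ equals
$$\frac{\lambda}{k+1}\iint_{\theta<\theta'}\big(H(\theta)-H(\theta')\big)(\theta'-\theta)P_\theta(k)P_{\theta'}(k)\,d\mu(\theta)\,d\mu(\theta')>0.$$
For the second claim, split $\int H(\theta)\theta^ke^{-\lambda\theta}d\mu$ at $t$ and $2t$. The integral is at most $Ct^k-c(2t)^k$, with $C,c>0$ independent of $k$. ∎

Since $H_i\le g(N-1,\cdot)$, equilibrium policies have finite support whenever $\mu$ has unbounded support.

**Proposition 1.** *In every BNE, $p_1=\dots=p_N$ holds $\mu$-almost everywhere. If the prior is regular, then $\gamma_1=\dots=\gamma_N$.*

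*Proof.* Fix $i\ne j$, let $S=\sum_{l\ne i,j}A_l$, and put
$$w(\theta)=\mathbf E[g(S+1,\theta)-g(S,\theta)\mid\Theta=\theta]>0.$$
Then $H_i-H_j=w\,(p_j-p_i)$. Definition 1 gives $(\gamma_i-\gamma_j)D_i\ge0\ge(\gamma_i-\gamma_j)D_j$ at every count. Hence
$$0\le\sum_kq_k\big(\gamma_i(k)-\gamma_j(k)\big)\big(D_i(k)-D_j(k)\big)=-\int w\,(p_i-p_j)^2\,d\mu .$$
The sum and integral can be exchanged: either the sum is finite, or $\mu$ is a finite measure with bounded support. Thus $p_i=p_j$ almost everywhere. For a regular prior, the power series $e^{\lambda\theta}p_i(\theta)$ and $e^{\lambda\theta}p_j(\theta)$ then agree on $(0,\infty)$, so their coefficients agree. ∎

### B. A test for threshold policies

For a regular prior, set $h(v,\theta)=f(\theta)G(v,\theta)$. For $\tau\ge0$, let $X_\tau$ have density $\lambda P_\theta(\tau)$, the Gamma law with shape $\tau+1$ and rate $\lambda$. By (1), $F_\tau(\theta)=\mathbf P(X_\tau>\theta)$, so $F_\tau(X_\tau)$ is uniform on $(0,1)$. Define
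$$M_\tau[\psi]=\mathbf E\,\psi\big(F_\tau(X_\tau),X_\tau\big),\qquad u_\tau=M_\tau[h],\qquad \ell_\tau=M_\tau[\theta h].$$

**Lemma 2.** *Let the prior be regular and $\tau\ge0$.*

1. *$T_\tau$ is a BNE if and only if $\ell_\tau\le0\le u_\tau$.*
2. *$T_{\tau,s}$ is a BNE for some $s\in(0,1)$ if and only if $\ell_\tau<0<u_{\tau+1}$. In that case $s$ is unique.*
3. *If $\ell_\tau\ge0$, then $u_\tau>0$.*

*Proof.* Under $T_{\tau,s}$, the activation probability $(1-s)F_\tau+sF_{\tau+1}$ is nonincreasing. By Lemma 1, $D$ is strictly decreasing. For $s=0$,
$$\lambda q_\tau D(\tau)=u_\tau,\qquad(\tau+1)q_{\tau+1}D(\tau+1)=\ell_\tau,\tag{2}$$
which gives 1) and 3). For $s\in(0,1)$, the equilibrium condition is $D(\tau+1)=0$. This gain is continuous and strictly increasing in $s$. It has the sign of $\ell_\tau$ at $s=0$ and the sign of $u_{\tau+1}$ at $s=1$. ∎

### C. The shift inequality

The next lemma constrains the part of an equilibrium policy that lies beyond its initial threshold.

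**Lemma 3.** *Let the prior be regular, and let the policy $\gamma$ be a BNE with activation probability $p$. Let $n$ be the first count with $\gamma(n)<1$, put $s=\gamma(n)$, and let $p_0=(1-s)F_{n-1}+sF_n$. Then $p\ge p_0$ and*
$$\int_0^\infty\!\!\int_{p_0(\theta)}^{p(\theta)}\Big[\,|p_0'(\theta)|\,h_v(v,\theta)-h_\theta(v,\theta)\Big]\,dv\,d\theta\le0.\tag{3}$$

*Proof.* Let $\zeta(k)=\gamma(k)\mathbf 1(k>n)$, which has finite support. Then $z=p-p_0=\sum_k\zeta(k)P_\theta(k)\ge0$. We claim that
$$\big(\zeta(k+1)-\zeta(k)\big)D(k)\le0\qquad\text{for all }k.$$
For $k<n$ the first factor is zero. For $k=n$ it is nonnegative, while $D(n)\le0$. For $k>n$, we have $\zeta(k)=1$ if $D(k)>0$ and $\zeta(k)=0$ if $D(k)<0$. This proves the claim.

By (1), $z'=\lambda\sum_k(\zeta(k+1)-\zeta(k))P_\theta(k)$. Therefore
$$\int_0^\infty z'(\theta)\,h(p(\theta),\theta)\,d\theta=\lambda\sum_k\big(\zeta(k+1)-\zeta(k)\big)q_kD(k)\le0.\tag{4}$$
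Now let $\Psi(\theta)=\int_{p_0(\theta)}^{p(\theta)}h(v,\theta)\,dv$. We have $\Psi(0)=0$ because $z(0)=\zeta(0)=0$. Also $\Psi(\infty)=0$, because $z$ decays exponentially. Differentiating,
$$\Psi'=z'\,h(p,\theta)+\int_{p_0}^{p}\big[p_0'\,h_v+h_\theta\big]\,dv .$$
All terms are integrable on $(0,\infty)$, and $p_0'\le0$. Integrating shows that the left sides of (3) and (4) are equal. ∎

## IV. Continuous fundamental with a uniform prior

### A. Characterization of the equilibria

**Theorem 1.** *Under the uniform prior, for every $N\ge2$, every $\lambda>0$ and every payoff as in Section II, all agents in any BNE use the same threshold policy $T_{\tau,s}$.*

*Proof.* By Proposition 1 the agents use a common policy $\gamma$. Since $h=G$, the integrand in (3) is strictly positive for $\theta>0$. Hence $p\equiv p_0$, which means that $\gamma=T_{n-1,s}$. ∎

For the payoff of [5], the list of equilibria is explicit. Put
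$$L=\frac{\lambda(N-1)}2,\qquad c_n=4^{-n}\binom{2n}{n},\qquad n_-=\min\{n\ge1:\ L(1-c_n)\le n+1\}.$$

**Theorem 2.** *Let the prior be uniform and $g(m,\theta)=m-\theta$. The BNE are exactly the following common policies:*

1. *the policy $T_{-1}$;*
2. *the policies $T_{n-1}$ for the integers $n$ with $n_-\le n\le L$;*
3. *for each integer $n\ge0$ with $L(1-c_n)<n+1<L$, the policy $T_{n-1,s}$ with $s=1-\dfrac{L-n-1}{Lc_n}$.*

*The number of pure equilibria with a nonnegative threshold is zero for $L<1$, one for $1\le L<2$, and at least two for $L\ge2$. As $L\to\infty$, it equals*
$$\sqrt{L/\pi}+O(1)=\sqrt{\frac{\lambda(N-1)}{2\pi}}+O(1).$$

*Proof.* By Theorem 1, only common threshold policies need to be examined. The posterior at count $n$ is the law of $X_n$, and
$$\mathbf E X_n=\frac{n+1}\lambda,\qquad \mathbf E F_n(X_n)=\frac12,\qquad \mathbf E P_{X_n}(n)=\lambda\int_0^\infty P_\theta(n)^2d\theta=\frac{c_n}2 .$$
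Suppose the others activate with probability $F_n(\theta)-(1-s)P_\theta(n)$, where $s\in[0,1]$. Since $G(v,\theta)=(N-1)v-\theta$, we get
$$\lambda D(n)=L\big(1-(1-s)c_n\big)-(n+1).\tag{5}$$
By Lemma 1, $D$ is strictly decreasing in the count. Solving $D(n)=0$ for $s\in(0,1)$ gives 3). Taking $n=s=0$ gives $D(0)<0$, and hence 1).

For $n\ge1$, apply (5) to the pairs $(n-1,1)$ and $(n,0)$. It shows that $T_{n-1}$ is a BNE if and only if
$$n\le L\le\rho_n,\qquad \rho_n=\frac{n+1}{1-c_n}.$$
The identity $(n+1)c_{n+1}=(n+\tfrac12)c_n$ gives
$$(n+2)(1-c_n)-(n+1)(1-c_{n+1})=1-\tfrac32c_n>0\qquad(n\ge1).$$
Thus $\rho_n$ is increasing, which proves 2).

If $L\ge1$, then $n=\lfloor L\rfloor$ qualifies, and it is the only candidate when $L<2$. Next,
$$c_n=\prod_{j=1}^n\frac{2j-1}{2j}\ge\prod_{j=1}^n\frac{j}{j+1}=\frac1{n+1},$$
so $\rho_n\ge(n+1)^2/n>n+2$. Hence $n=\lfloor L\rfloor-1$ also qualifies when $L\ge2$.

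Finally, Stirling's formula gives $\rho_n=n+\sqrt{n/\pi}+O(1)$. For large $L$ we have $\rho_{n_--1}<L\le\rho_{n_-}$, so $n_-=L-\sqrt{L/\pi}+O(1)$. ∎

**Remark 1.** Theorem 2 disproves the conjecture of [5] for every fixed $\lambda$. Uniqueness survives only after rescaling: all nonnegative pure equilibrium thresholds satisfy $\tau/N\to\lambda/2$.

The multiplicity comes from ties. An agent with count $n$ assigns probability $c_n/2$ to a given opponent having the same count. This probability decays only like $n^{-1/2}$, and it is multiplied by $N-1$ opponents.

### B. Numerical example

Table I evaluates Theorem 2 at $\lambda=1$. The threshold $44$, found in [5] by best-response dynamics for $N=100$, is the smallest of five.

**Table I.** Pure equilibria with a nonnegative threshold.

| $N$ | Thresholds | Number | $\sqrt{L/\pi}$ |
|---|---|---|---|
| 10 | 1–3 | 3 | 1.2 |
| 20 | 6–8 | 3 | 1.7 |
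| 50 | 20–23 | 4 | 2.8 |
| 100 | 44–48 | 5 | 4.0 |
| 1000 | 485–498 | 14 | 12.6 |
| 10000 | 4958–4998 | 41 | 39.9 |

### C. The role of the prior

Theorem 1 does not extend to any proper prior, including the binary prior of [5].

**Proposition 2.** *Let $\mu$ be a probability measure that is not a point mass, and fix $N$ and $\lambda$. There are $\eta,\varepsilon>0$ such that the game with $g(m,\theta)=m/(N-1)-\eta-\varepsilon\theta$ has a pure symmetric BNE that is not a threshold policy.*

*Proof.* Let $R(k)=\mathbf P(Y_2\le k\mid Y_1=k)$. The signals are exchangeable and ties have positive probability. So for every $j$,
$$\mathbf P(Y_2>Y_1\ge j)=\mathbf P(Y_1>Y_2\ge j)<\mathbf P(Y_2\le Y_1,\ Y_1\ge j).$$
Thus $\mathbf E[R(Y_1)\mid Y_1\ge j]>1/2$, and $R(k)>1/2$ for infinitely many $k$.

Fix $n\ge1$ with $R(n-1)>1/2$, and let $Q(k)=\mathbf P(Y_2\ge n\mid Y_1=k)$. Then $Q(n-1)<1/2$, and $Q$ is strictly increasing by Lemma 1. Choose $\eta$ with
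$$Q(n-1)<\eta<\min\{Q(n),1/2\}.$$
We claim that for some $K\ge n$,
$$Q(k)-\mathbf P(Y_2>K\mid Y_1=k)>\eta\qquad\text{for }n\le k\le K.\tag{6}$$
If $\mu$ has bounded support, the subtracted term tends to zero uniformly in $k$ as $K\to\infty$, and (6) follows.

Otherwise $Q(k)\to1$, by Lemma 1 applied to $F_{n-1}-\delta$ for each $\delta>0$. Take $k_0\ge n$ with $Q(k_0)>\eta+1/2$. Then take $K>k_0$ with $R(K)>1/2$, large enough that (6) holds for $n\le k\le k_0$. For $k_0<k\le K$, Lemma 1 bounds the left side of (6) below by $Q(k_0)-(1-R(K))>\eta$. This proves the claim.

Choose $\varepsilon>0$ so that (6) still holds with $\eta+\varepsilon\mathbf E_k[\Theta]$ on the right. Consider the pure policies with
$$\mathbf 1(n\le k\le K)\le\gamma(k)\le\mathbf 1(k\ge n).$$
Against any of them, $D(k)\le Q(k)-\eta<0$ for $k<n$, and $D(k)>0$ for $n\le k\le K$. Hence the order-preserving map $\gamma\mapsto\mathbf 1(D\ge0)$ sends this complete lattice into itself. By Tarski's theorem it has a fixed point, which is a BNE with $\gamma(0)=0$ and $\gamma(n)=1$. ∎

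## V. Continuous fundamental with a regular prior

We now fix $N$, a regular prior and a payoff with $g(0,0)\ge0$, and let $\lambda\to\infty$. Constants may depend on $N$, $f$ and $g$.

### A. Equilibria at high signal rates

Let $Z$ be standard normal with distribution function $\Phi$. For a function $\psi(v,\theta)$, write
$$\bar\psi(\theta)=\int_0^1\psi(v,\theta)\,dv,\qquad\tilde\psi(\theta)=\mathbf E\big[Z\,\psi(\Phi(Z),\theta)\big].$$
The function $\bar G(\theta)=\frac1N\sum_mg(m,\theta)$ is positive at zero, strictly decreasing and eventually negative. Let $\theta^\star$ be its zero, which is the Laplacian threshold of [2]. Set
$$\alpha=-\bar G'(\theta^\star)>0,\qquad\beta(\theta)=\tilde G(\theta).$$
We have $\beta>0$ because $G$ is strictly increasing in $v$.

**Lemma 4.** *Let $\psi$ be a polynomial in $v$ with tame coefficients. Uniformly for $t=\tau/\lambda$ in a compact subset of $(0,\infty)$,*
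$$M_\tau[\psi]=\bar\psi(t)-\sqrt{t/\lambda}\;\tilde\psi'(t)+O(\lambda^{-1}),\tag{7}$$
$$M_\tau[\psi]-M_{\tau-1}[\psi]=\bar\psi'(t)/\lambda+O(\lambda^{-3/2}).\tag{8}$$

*Proof.* See the Appendix. ∎

**Theorem 3.** *Let the prior be regular and $g(0,0)>0$. For all sufficiently large $\lambda$, there are integers $\tau_-<\tau_+$ with the following properties.*

1. *The pure BNE are exactly the common policies $T_\tau$ with $\tau_-\le\tau\le\tau_+$.*
2. *Every other BNE is a common policy $T_{\tau,s}$ with $\tau_-\le\tau<\tau_+$. There is at most one for each such $\tau$, and exactly one if $\tau_-<\tau<\tau_+-1$.*
3. *The endpoints satisfy*
$$\tau_+=\lambda\theta^\star-\frac{(f\beta)'(\theta^\star)}{\alpha f(\theta^\star)}\sqrt{\lambda\theta^\star}+O(1),\qquad\tau_+-\tau_-=\frac{\beta(\theta^\star)}{\alpha}\sqrt{\frac{\lambda}{\theta^\star}}+O(1).$$

*If $g(0,0)=0$, the same statements hold for the set of BNE in which the agents activate with probability one at count zero.*

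*Proof.* We treat both cases together.

**Step 1: very high and very low thresholds.** Fix $t_1$ with $g(N-1,t_1)<0$, so that $t_1>\theta^\star$. Apply (7) to $f(\theta)g(N-1,\theta)$. For large $\lambda$ it gives $\mathbf E_k[g(N-1,\cdot)]<0$ at $k=\lfloor\lambda t_1\rfloor$, and Lemma 1 extends this to all larger $k$. Hence $u_\tau<0$ for $\tau\ge\lambda t_1$. By Lemma 2, $\ell_\tau<0$ there as well.

We claim that there is $t_0\in(0,\theta^\star)$ such that, for large $\lambda$, $\ell_\tau>0$ whenever $0\le\tau\le\lambda t_0$. By Lemma 2, $u_\tau>0$ then holds there too.

If the claim fails, there is a sequence of pairs $(\lambda,\tau)$ with $\lambda\to\infty$, $\tau/\lambda\to0$ and $\ell_\tau\le0$. Let $X'=X_{\tau+r+1}$. As a function of $\theta$, the product $\theta^{r+1}P_\theta(\tau)$ is proportional to $P_\theta(\tau+r+1)$. So $\ell_\tau$ has the sign of
$$\mathbf E\big[f_0(X')\,G(F_\tau(X'),X')\big]=f_0(0)\,\mathbf E\,G(F_\tau(X'),0)+o(1),$$
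where we used that all moments of $X'$ tend to zero. Since $g(0,0)\ge0$, we have $G(v,0)\ge\kappa_0v$ with $\kappa_0=\min_vG_v(v,0)>0$.

Moreover, $\mathbf EF_\tau(X')=\mathbf P(X_\tau>X')$ when the two variables are independent. This probability is positive, does not depend on $\lambda$, and tends to $1/2$ as $\tau\to\infty$ by the central limit theorem. It is therefore bounded away from zero, which contradicts $\ell_\tau\le0$.

**Step 2: a single change of sign.** On $[t_0,t_1]$, the function $\bar h=f\bar G$ has the sign of $\theta^\star-t$ and satisfies $|\bar h(t)|\ge c|t-\theta^\star|$ for some $c>0$. By (7) and Step 1, there is a constant $C$ such that $u_\tau$ has the sign of $\lambda\theta^\star-\tau$ whenever $|\tau-\lambda\theta^\star|>C\sqrt\lambda$.

Since $\bar h'(\theta^\star)=-\alpha f(\theta^\star)<0$, (8) shows that $u_\tau$ is strictly decreasing on the window $|\tau-\lambda\theta^\star|\le C\sqrt\lambda+2$. On this window, (7) reads
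$$u_\tau=-\alpha f(\theta^\star)\Big(\frac\tau\lambda-\theta^\star\Big)-\sqrt{\frac{\theta^\star}\lambda}\,(f\beta)'(\theta^\star)+O(\lambda^{-1}).\tag{9}$$
After enlarging $C$, the same statements hold for $\ell_\tau$, with $f$ replaced by $\theta f$.

Define $\tau_+=\max\{\tau:u_\tau\ge0\}$ and $\tau_-=\min\{\tau\ge0:\ell_\tau\le0\}$. Then $u_\tau$ is positive below $\tau_+$ and negative above it, and $\ell_\tau$ is positive below $\tau_-$ and negative above it.

Evaluating (9) at $\tau_+$ and $\tau_++1$ gives the formula for $\tau_+$. The same formula with $\theta f$ in place of $f$ gives $\tau_-$. Since
$$\frac{(\theta f\beta)'}{\theta f}=\frac{(f\beta)'}{f}+\frac\beta\theta,$$
statement 3) follows. Lemma 2 now proves 1) and 2) within the class of common threshold policies with $\tau\ge0$.

**Step 3: there are no other equilibria.** By Proposition 1, a BNE consists of a common policy $\gamma$. If $g(0,0)>0$, then
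$$D(0)\ge\mathbf E_0[g(0,\cdot)]=\frac{\mathbf E[f_0(X_r)g(0,X_r)]}{\mathbf E f_0(X_r)}\longrightarrow g(0,0)>0.$$
So in both cases we may assume $\gamma(0)=1$.

Let $n\ge1$ be the first count with $\gamma(n)<1$, and let $n'$ be the last with $\gamma(n')>0$. If $n'\le n$, then $\gamma$ is a threshold policy. Suppose that $n'>n$.

We have $T_{n-1}\le\gamma\le T_{n'}$, and gains increase with the policy of the others. By (2), $D(n)\le0$ implies $\ell_{n-1}\le0$, and $D(n')\ge0$ implies $u_{n'}\ge0$. Therefore
$$\tau_-\le n-1<n'\le\tau_+ .$$
Let $I=\{\theta:|\theta-\theta^\star|\le\lambda^{-1/2}\}$. For $\theta\in I$ and $\tau_-\le j\le\tau_+$, we have $|j-\lambda\theta|=O(\sqrt\lambda)$. Stirling's formula then gives $P_\theta(j)\ge c\lambda^{-1/2}$ with $c>0$.

Put $\sigma=\sum_{k>n}\gamma(k)>0$. In the notation of Lemma 3, for $\theta\in I$ and some constant $\kappa>0$,
$$|p_0'|\ge c\sqrt\lambda,\qquad p-p_0\ge c\sigma\lambda^{-1/2},\qquad h_v\ge\kappa .$$
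Since $h_v\ge0$ everywhere, the first term of (3) contributes at least $2\kappa c^2\sigma\lambda^{-1/2}$.

Let $\Pi$ be a polynomial with $|h_\theta(v,\theta)|\le\Pi(\theta)$. The second term of (3) is at most, in absolute value,
$$\int_0^\infty(p-p_0)\,\Pi\,d\theta=\frac1\lambda\sum_{n<k\le n'}\gamma(k)\,\mathbf E\,\Pi(X_k)\le\frac{C'\sigma}\lambda .$$
None of the constants depends on $\gamma$. For large $\lambda$ the left side of (3) is thus positive, a contradiction. ∎

**Remark 2.** The prior moves the interval $[\tau_-,\tau_+]$, but it changes the length only by $O(1)$. For $g=b(m+1)/N-\theta^d$, we have $\theta^\star=(b(N+1)/(2N))^{1/d}$ and $\beta=b(N-1)/(2N\sqrt\pi)$. The increasing-cost game of [6] therefore has
$$\frac{N-1}{d\,(N+1)}\sqrt{\frac{\lambda\theta^\star}{\pi}}+O(1)$$
pure equilibria, for each fixed Gamma prior with integer shape.

### B. Unimodality of the potential

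As noted in [6], the game has the potential $\sum_{m<|a|}g(m,\theta)$, where $|a|$ is the number of active agents. If each agent activates independently with probability $v$, the mean of this potential has derivative $NG(v,\theta)$ in $v$. Its expected value under the common policy $T_\tau$ is therefore
$$V(\tau)=N\int_0^\infty\!\!\int_0^{F_\tau(\theta)}h(v,\theta)\,dv\,d\theta .$$

**Corollary 1.** *Let the prior be regular, and let $g$ be affine in $m$ with $g(0,0)\ge0$. For large $\lambda$, $V$ is unimodal on $\mathbb Z_+$, with its maximum at $(\tau_-+\tau_+)/2+O(1)$.*

*Proof.* Since $h$ is affine in $v$, for $k\ge1$,
$$\Delta_k:=\frac2N\big(V(k)-V(k-1)\big)=\frac{u_k}\lambda+\frac{\ell_{k-1}}k .$$
This is positive for $k\le\tau_-$ and negative for $k>\tau_+$. In between, $\ell_{k-1}=O(\lambda^{-1/2})$, and (8) gives
$$\Delta_{k+1}-\Delta_k=-2\alpha f(\theta^\star)\lambda^{-2}+O(\lambda^{-5/2})<0.$$
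So $\Delta_k$ changes sign once. On the same range, (9) and its analogue for $\ell$ give $\lambda^2\Delta_k=\alpha f(\theta^\star)(\tau_-+\tau_+-2k)+O(1)$, which locates the maximum. ∎

**Remark 3.** For $g=b(m+1)/N-\theta^d$, the limit of $V/N$ as $N\to\infty$ equals $V/2$ for the two-agent game with $g=bm-\theta^d$. Corollary 1 thus covers the mean-field limit as well.

**Remark 4.** The restriction on $\lambda$ cannot be dropped. Take $N=2$, $\lambda=1$, a Gamma prior with even shape $\nu$ and rate one, and $g=\frac{2\nu}3(m+1)-\theta$. Then $\Delta_k$ has the sign of
$$\frac23\Big(1+\mathbf P(Y_2<k\mid Y_1=k)+\tfrac12\mathbf P(Y_2=k\mid Y_1=k)\Big)-\frac{k+\nu}{2\nu}.$$
Given $Y_1=k$, the signal $Y_2$ has mean $(k+\nu)/2$ and variance $3(k+\nu)/4$. By Chebyshev's inequality, the values of this expression at $k=1,\ \nu/2,\ 3\nu/2,\ 2\nu$ tend to $\frac16,\ -\frac1{12},\ \frac1{12},\ -\frac16$ as $\nu\to\infty$. For large $\nu$, $V$ has at least two peaks.

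## VI. Conclusions and Future Work

Under the uniform prior, Poisson observations force the agents to adopt a common threshold, for every payoff in our class. For regular priors and payoffs with both dominance regions, the same holds at high signal rates. In that regime the equilibrium thresholds agree to leading order, but their number grows like $\sqrt\lambda$.

Theorem 3 gives no explicit bound on how large $\lambda$ must be. For a non-uniform prior with $g(0,0)=0$, it also leaves open the equilibria with $\gamma(0)<1$. Other open problems are to treat the decreasing costs of [6], and to find which threshold in $[\tau_-,\tau_+]$ is reached by a given learning rule.

## Appendix: Proof of Lemma 4

Write $X=X_\tau$, $U=F_\tau(X)$ and $n=\tau+1$. The variable $\lambda X$ is a sum of $n$ independent unit exponentials. Hence each moment of $X$ is bounded and $\mathbf E(X-t)^4=O(\lambda^{-2})$. Since $U$ is uniform, Taylor's formula and the Cauchy–Schwarz inequality give
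$$M_\tau[\psi]=\bar\psi(t)+\mathbf E\big[(X-t)\,\psi_\theta(U,t)\big]+O(\lambda^{-1}).$$
Let $W=(n-\lambda X)/\sqrt n$, with distribution function $F_W$. Then $U=F_W(W)$. The variable $Z=\Phi^{-1}(U)$ is standard normal, and
$$\mathbf E|W-Z|=\int_{\mathbb R}|F_W-\Phi|.$$
We use Esseen's mean central limit theorem in the form proved in [10]. For a normalized sum of $n$ independent copies of a variable $\xi$ with mean zero and variance one, this integral is at most $\mathbf E|\xi|^3/\sqrt n$. Since $X-t=(1-\sqrt n\,W)/\lambda$, it follows that
$$\mathbf E\big[(X-t)\,\psi_\theta(U,t)\big]=-\frac{\sqrt n}\lambda\,\mathbf E\big[Z\,\psi_\theta(\Phi(Z),t)\big]+O(\lambda^{-1}).$$
As $\sqrt n/\lambda=\sqrt{t/\lambda}+O(\lambda^{-3/2})$, this proves (7).

For (8), integrate the derivative of $\theta\mapsto\int_0^{F_\tau(\theta)}\psi(v,\theta)\,dv$ over $(0,\infty)$. By (1),
$$M_\tau[\psi]=\bar\psi(0)+\int_0^\infty\!\!\int_0^{F_\tau(\theta)}\psi_\theta(v,\theta)\,dv\,d\theta .$$
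Subtracting the same identity for $\tau-1$ gives
$$M_\tau[\psi]-M_{\tau-1}[\psi]=\frac1\lambda\,\mathbf E\int_0^1\psi_\theta\big(U-sP_X(\tau),X\big)\,ds .$$
By Stirling's formula, $\sup_\theta P_\theta(\tau)\le(2\pi\tau)^{-1/2}$. The derivatives $\psi_{\theta v}$ and $\psi_{\theta\theta}$ are polynomially bounded, and $\mathbf E(X-t)^2=O(\lambda^{-1})$. The last expectation is therefore $\mathbf E\,\psi_\theta(U,t)+O(\lambda^{-1/2})=\bar\psi'(t)+O(\lambda^{-1/2})$. ∎
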